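# Predicting a Trust-Region Multidimensional Filter Method with Small Smoothing Is EXPTIME-Hard on Well-Conditioned Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter in the trust-region method of Wu, Cao, and Wang for complementarity problems can be made to act as an exponentially large memory. Assume exact arithmetic and an initial smoothing parameter below a threshold independent of the dimension. Then, for every admissible choice of the other parameters, it is EXPTIME-hard to decide whether the method stops within a given number of iterations from a given point. This holds for sparse, strongly monotone linear problems with bounded condition number. For sparse, well-conditioned nonmonotone problems with exactly two solutions, it is EXPTIME-hard to decide which solution the method approximates. Neither question can be answered in polynomial time, or in polynomial space unless PSPACE = EXPTIME. Without its filter, the method stops after $O(n^2)$ iterations on the same problems.

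## 1. Introduction

Let $F(x)=Mx+q$, with $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem (LCP) asks for $x$ satisfying

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for a unit vector. Absolute values and inequalities of vectors are componentwise.

Filters were introduced by Fletcher and Leyffer [1], and multidimensional filters were developed for equations and for unconstrained and bound-constrained optimization in [2–4]. Wu, Cao, and Wang [5] apply such a filter to the projected gradient of a smoothed Fischer–Burmeister merit function. Their method needs one convex quadratic program per iteration and no restoration phase. They study its global convergence, but do not bound its running time or its storage.

Lower bounds for trust-region methods are usually obtained by interpolating a function through a prescribed slow sequence [6], which is not possible when $F$ is affine. A different line of work proves that the behaviour of an algorithm is hard to predict. Computing a Lemke–Howson solution is PSPACE-complete [7]. Following [8, 9], Fearnley and Savani [10] proved the same for the solution found by Dantzig's simplex rule. These are the closest results known to us. They cannot go beyond PSPACE, because those algorithms have states of polynomial size.

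A filter method remembers earlier iterates, and this raises two questions. Does the method of [5] have a polynomial iteration bound, at least on well-conditioned strongly monotone LCPs? If not, can its filter be compressed or recomputed, so that the same run uses polynomial storage? For exact arithmetic and a sufficiently small smoothing parameter, the first answer is no, and so is the second unless PSPACE = EXPTIME. We build an LCP on which the filter rejects a trial point exactly when a word encoded in that point has been seen before. The rejection shortens the next step, and the iteration reads the answer from the step length.

Some ingredients have precedents. The use of a clock, gates, and a device recording the answer follows the plan of [10]. Our clock is related to the cycles of the Newton-min method for circulant matrices [11], and the interleaving in Example 2 is a standard device for synchronous circuits [12].

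Section 2 recalls the method and gives the construction, and Section 3 follows the resulting iterates. Section 4 contains the hardness results and the upper bounds. Section 5 concludes.

## 2. The Algorithm and Preliminaries

*2.1. Merit Function and Subproblem.* For $\mu>0$, put

$$\ell_i=\sqrt{x_i^2+F_i^2+\mu^2},\quad \Phi_i=\ell_i-x_i-F_i,\quad \alpha_i=1-\frac{x_i}{\ell_i},\quad \beta_i=1-\frac{F_i}{\ell_i}.$$

The merit function is $f=\frac12\|\Phi\|^2$. Its gradient and projected gradient are

$$g_i=-\alpha_i\Phi_i-\sum_jM_{ji}\beta_j\Phi_j,\qquad \bar g_i=\min\{x_i,g_i\}.\tag{2}$$

The linearization of $-\Phi_i$ at $x$, evaluated at $x'$, is

$$r_i(x')=\alpha_ix_i'+\beta_iF_i(x')-\mu^2/\ell_i,\tag{3}$$

where $\mu^2/\ell_i\le\mu$. The trial point $x^+$ solves

$$\min\ Q(x')=\tfrac12\|r(x')\|^2\quad\text{s.t.}\quad x'\ge0,\quad\|x'-x\|_\infty\le\Delta.\tag{4}$$

A superscript $+$ denotes evaluation at $x^+$.

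*2.2. The Filter Algorithm.* The filter is a set of nonnegative vectors. A trial point is *acceptable* if, for every entry $G$, there is an index $j$ with

$$|\bar g_j(x^+)|\le G_j-\gamma_g\|G\|.\tag{5}$$

The parameters satisfy $0<\gamma_g<1/\sqrt n$, $0<\gamma_1<\gamma_2<1<\gamma_3$, $0<\eta_1<\eta_2<1$, $0<\Delta_0\le\Delta_{\max}$, and $\varepsilon>0$.

**Algorithm 1** (see [5]).

*Step 0.* Take $x_0\ge0$ and a filter containing one vector with equal positive components.

*Step 1.* If $\|\bar g(x_k)\|+\mu<\varepsilon$, return $x_k$.

*Step 2.* Solve (4) for $x_k^+$. Return $x_k^+$ if it passes the test of Step 1.

*Step 3.* Let $\rho_k=(f(x_k)-f(x_k^+))/(f(x_k)-Q(x_k^+))$. If $\rho_k\ge\eta_1$ or $x_k^+$ is acceptable, set $x_{k+1}=x_k^+$, delete all entries $G\ge|\bar g(x_k^+)|$, and insert $|\bar g(x_k^+)|$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k<\eta_1$, and $\Delta_{k+1}\in(\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$. Otherwise set $\Delta_{k+1}=\min\{\Delta_{\max},\gamma_3\Delta_k\}$. Increase $k$ and go to Step 1.

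In [5], $\mu$ is also reduced if the step is zero, in which case $\bar g(x_k)=0$, or if $\mu>0.1\|\bar g(x_{k+1})\|$. When $\mu\le\varepsilon/11$, the stopping test is passed before either event. For such initial values of $\mu$, Algorithm 1 is therefore exactly the method of [5].

All results are proved under the following assumptions.

**A1.** Arithmetic is exact, and (4) is solved exactly.

**A2.** The parameters other than $\gamma_g$ are fixed, and $\mu$ is a fixed rational number in $(0,\bar\mu]$. The threshold $\bar\mu\le\varepsilon/11$, chosen below, depends only on the other fixed parameters.

The margin $\gamma_g$ and the choices in Step 4 are arbitrary.

We use two elementary facts. First, $\rho_k\ge1-f^+/f$ if $f^+\le f$, and $\rho_k<0$ otherwise. Second, once a trial point $x'$ has been accepted, the filter always contains an entry

$$G\le|\bar g(x')|\quad\text{with}\quad\|G\|\ge\varepsilon/2.\tag{6}$$

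In particular, no later point with $|\bar g(x^+)|\ge|\bar g(x')|$ is acceptable.

We call a family of instances $(M,q,x_0)$ *well conditioned* if all entries come from a fixed finite set of rationals, the rows and columns of $M$ have boundedly many nonzeros, and $\|M^{-1}\|\le2$. Its condition numbers are then bounded independently of $n$.

*2.3. Boolean Networks with Memory.* A *network* of size $m$ has states $\xi^1,\xi^2,\ldots\in\{0,1\}^m$, where $\xi^1$ is given. The restriction of $\xi^t$ to a fixed set $W$ of bits is the *word* of round $t$. The update rules are as follows.

- Bit 1 of $\xi^{t+1}$ equals 1 exactly when the word of round $t$ occurred in an earlier round.
- Each other bit of $\xi^{t+1}$ is a given Boolean function of at most two bits of $\xi^t$.

Every bit is also assigned one of the $m$ bits as its *stop bit*. No bit is used more than eight times as an argument or a stop bit. The network is *admissible with stopping time $t^*$* if

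(i) all stop bits are 0 before round $t^*$, and all are 1 in round $t^*$;

(ii) the states $\xi^1,\dots,\xi^{t^*}$ are distinct;

(iii) no word occurs more than twice in these rounds.

*2.4. Choice of Constants.* We call $\sigma_i=\alpha_i/\beta_i$ the *slope* of variable $i$. If $\mu=0$ and $(x_i,F_i)$ is a positive multiple of $(1,-\sigma)$, with $\sigma\ge0$, the slope is

$$S(\sigma)=\frac{\sqrt{1+\sigma^2}-1}{\sqrt{1+\sigma^2}+\sigma}\le\frac{\sigma^2}2.$$

The function $S$ is increasing, and $1/(1+S(1))>0.85$. The direction $(0,-1)$ has slope $S(\infty)=1/2$. Put $s_0=\infty$ and $s_{j+1}=S(s_j)$, and fix $J\ge2$ with

$$s:=2s_J\le(1-\eta_2)/100.$$

The algorithm is invariant under a common positive scaling of $x,q,\mu,\varepsilon$, the radii, and the filter. We may thus assume

$$\min\{\Delta_0,\ \gamma_1^J\Delta_{\max},\ (1-\gamma_2)\Delta_{\max}\}\ge4.$$

Choose integers $U$ and $R\ge4$ and an odd integer $p\ge9$ with

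$$\gamma_2\Delta_{\max}+2\le U\le\Delta_{\max}-1,\qquad 1-R^{-2}>\eta_2,\qquad 4\gamma_3^{p-7}\ge\Delta_{\max}.\tag{7}$$

Indices $a\in\{0,\dots,p-1\}$ are read cyclically. Define $A\in\mathbb R^{p\times p}$ by

$$Ae_a=\nu e_a+e_{a+1}-e_{a-1}.$$

Since $p$ is odd, the kernel of the skew part is spanned by the vector $\mathbf 1$ of ones. Hence $\nu A^{-1}\to\mathbf 1\mathbf 1^T/p$ as $\nu\downarrow0$. Fix a rational $\nu\in(0,R^{-p}]$ for which all entries of $A^{-1}$ are positive and within a factor 2 of each other.

Finally, let $\delta>0$ be a small rational number, and put

$$\Lambda=\delta^{-2},\qquad\bar\mu=\min\{\delta^5,\varepsilon/11\}.$$

Until Section 4, the symbols $O$ and $o$ refer to $\delta\to0$. They are uniform in the network, in $n$, in $\mu\le\bar\mu$, and in the points considered. One fixed $\delta$ will therefore serve for all networks.

*2.5. The LCP of a Network.* Each bit has a *cell*, consisting of a clock and a bounded number of gates. Cell 1 also contains a *sensor* variable $x_u=\delta^{-1}+u$.

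The *clock* has $p$ variables $c_0,\dots,c_{p-1}$. We use the affine coordinates $y$ defined by

$$c=c^*-\sum_{a=0}^{p-1}R^{-a}y_aAe_a,\qquad c^*_{a+1}=R^{-a}.$$

A *gate* is one variable, labelled OR or NOR, in one of the layers $0,\dots,p-1$. Its inputs lie in the preceding layer. The wiring of a cell is as follows.

- Layer $p-1$ has two *state gates*, which carry the bit and its negation. The state gates of the bits in $W$ are *word gates*.
- Layers 0, 1, and 2 compute the new bit from the state gates of its arguments, by forming literals, minterms, and their disjunction. In cell 1 they instead copy the input $u$.
- Layers $3,\dots,p-2$ copy the new bit and feed it to the two state gates.
- A second chain copies the stop bit through layers $0,\dots,p-3$. Its last gate is the *brake*.

For a gate $i$ in layer $a$, put

$$F_i=x_i-h_i,\qquad h_i=1-y_a-2b_iy_{p-2}\pm\delta\Big(\sum_{j\text{ input of }i}x_j-\frac14\Big).\tag{8}$$

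Here $y$ belongs to the cell of $i$, the sign is $+$ for OR and $-$ for NOR, and $b_i$ is 1 for brakes and 0 otherwise. For the sensor and the clocks, put

$$F_u=u-Uy_{p-1},\qquad F_{c_a}=-\Lambda R^{-a}y_a+\frac{R^a}{4\Lambda}\sum_i\omega_{ia}x_i.\tag{9}$$

The last sum is over the gates and sensor of the cell. In the sums in (8) and (9), the sensor contributes $u$ in place of $x_u$. The weights are given in Table 1.

**Table 1:** The weights $\omega_{ia}$.

| Variable $i$ | $a=0$ | $a=1$ | $a\ge2$ |
|---|---|---|---|
| Word gate | $0.3$ | $0$ | $0$ |
| Other gate | $20$ | $10$ | $30$ |
| Sensor | $U+1$ | $U$ | $0$ |

We pad the problem to any dimension $n\ge Km$, where the constant $K$ is chosen after $\delta$. A padding variable has $F_i=2x_i$ and starts at $\mu/2$. Then $\Phi_i=\bar g_i=0$, and the variable never moves. In particular, (5) always holds for the initial filter entry. We ignore these variables when following the iterates.

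**Lemma 1.** *For small $\delta$, we have $d^TMd\ge\frac12\|d\|^2$ for all $d$. The zero of $F$ is nonnegative, with gates $1+O(\delta)$ and $y,u=O(\delta^4)$.*

*Proof.* Each clock block of $M$ is $\Lambda A^{-1}$, and $c^TA^{-1}c=\nu\|A^{-1}c\|^2\ge\nu\|c\|^2/9$. By sparsity, the block of gates and sensor is $I+O(\delta)$ in norm, and the two coupling blocks have norm $O(1)$. Young's inequality gives the first claim.

The clock equations express $y$ as a linear function of the gates and $u$, with coefficients $O(\delta^4)$. After substitution, the other equations form a fixed-point system with contraction factor $O(\delta)$ in the maximum norm. Its constant term is $1+O(\delta)$ for gates and 0 for $u$. □

## 3. Analysis of the Iterates

*3.1. One Step.* At a point $x\ge0$, call variable $i$ *free* if $F_i\le x_i$, and *held* if $F_i\ge\delta^3$ and $x_i\le\delta F_i$. Directly from the definitions,

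$$\text{free: }\ \sigma_i\le1,\ \ \tfrac14\le\beta_i\le2;\qquad\text{held: }\ 1-\delta\le\alpha_i\le1,\ \ \beta_i\le\delta^2.$$

A held variable with $x_i=0$ has $\beta_i\le\delta^4$. A gate is free exactly when $h_i\ge0$.

Call $x$ *tame* if $|u|\le U+1$ and every clock variable and gate is at most 3 and is free or held. A tame point is *$a$-ready* if

- in each cell, $c_a=0$ and $c_a$ is the only held clock variable;
- every held gate lies in layer $a-1$, except that brakes may also be held if $a=p-1$.

At such a point, the *value* of a gate in layer $a-1$ is 1 if it is free and 0 if it is held. A tame point is *quiet* if no clock variable is held and $|u|\le1$.

We consider three types of steps, always with $4\le\Delta\le\Delta_{\max}$.

- **(R)** The point $x$ is $a$-ready, and all brakes are held if $a=p-2$.
- **(B)** The point $x$ is $a$-ready with $a=p-2$, and all brakes are free.
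- **(Q)** The point $x$ is quiet.

Let $\hat u=U$ if $a=p-1$. In all other cases, let $\hat u$ be the point of $[u-\Delta,u+\Delta]$ nearest to 0. For $a\ge p-2$, we require $|u|\le1$ and $\Delta=\Delta_{\max}$. For $a=0$, we require $\hat u=0$ or $\hat u\ge1$, and assign the sensor the value 0 or 1 accordingly.

For each cell, put $\tau=0$ in type (Q). In the other types, let $\tau$ minimize

$$\psi(\tau)=(c_a^*-\nu R^{-a}\tau)^2+\beta^2\max\{0,2\tau-1\}^2\qquad\text{over }\tau\le1.$$

Here $\beta=0$ in type (R), and $\beta$ is the coefficient $\beta_i$ of the brake in type (B). Thus $\tau=1$ in type (R). In type (B), the equation $\psi'(\tau)=0$ shows that $\tau\le3/4$ and that $2\tau-1$ exceeds a positive constant.

Let $\hat c$ and $\hat h_i$ be the values of $c$ and $h_i$ at $y=\tau e_a$, with the $\delta$-term of (8) omitted. The components of $\hat c$ are at most 2. They are bounded away from 0, except that $\hat c_{a+1}=0$ in type (R). Moreover, $\hat h_i=1-\tau$ in layer $a$, $\hat h_i=1-2\tau$ for brakes when $a=p-2$, and $\hat h_i=1$ otherwise.

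**Lemma 2.** *In all three types, $y^+=\tau e_a+o(1)$ and $u^+=\hat u+o(1)$. If $c_j$ is free at $x$, then $y_j^+=O(\delta^2)$ and $r_{c_j}^+=o(1)$. Every gate has $r_i^+=o(1)$, except for the brakes in type (B).*

*Proof.* Fix the variables outside one cell at their values in $x^+$, and let $P$ be the sum of $r_i^2$ over the cell. On the feasible set of (4), the gates, $y$, and $u$ are $O(1)$. The variables of the cell enter only boundedly many outside rows. These are gate rows, and the coefficients are $O(\delta)$. Hence $x^+$ minimizes $P$ up to $O(\delta)$.

On the same set, the held clock variable and the sensor satisfy

$$r_{c_a}(x')=c_a'+O(\delta^2),\qquad r_u(x')=u'-Uy'_{p-1}+O(\delta).$$

The second formula uses $\alpha_u=O(\delta^2)$ and $\beta_u=1+O(\delta)$. Let $\hat P=\psi(\tau)$, or $\hat P=0$ in type (Q). In cell 1, add $\hat u^2$ to $\hat P$ unless $a=p-1$.

Consider the following comparison point. Take $u'=\hat u$, take $y_a'=\tau-\delta$ if $c_a$ is held, and take $y_j'=\sigma_{c_j}\hat c_jR^j/\Lambda$ for free $c_j$. Set each free gate to $\max\{0,\hat h_i\}/(1+\sigma_i)$ and each held gate to 0. This point is feasible and has $P=\hat P+o(1)$. Therefore $P(x^+)\le\hat P+o(1)$.

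For free $c_j$, boundedness of the residual gives $F_{c_j}^+=O(1)$, so $y_j^+=O(\delta^2)$. In types (R) and (B), the constraint $c_{a+1}^+\ge0$ then gives $y_a^+\le1+o(1)$. The row of $c_a$, together with the brake row in type (B), contributes at least $\psi(y_a^+)-o(1)$ to $P$. The sensor row exceeds its share of $\hat P$ by at least $(u^+-\hat u)^2-o(1)$. Since $\psi$ is uniformly strongly convex and all remaining terms are squares, the claims follow. □

For the free variables whose residual is $o(1)$, equation (3) gives

$$F_i^+=-\sigma_ix_i^++o(1).\tag{10}$$

For gates we need a finer formula. The derivative of $Q$ with respect to a gate $x_i$ is $(\alpha_i+\beta_i)r_i$, plus terms $O(\delta)r_j$ from the gates that read it, plus $O(\delta^2)$ from its clock. Since $h_i^+\le1+o(1)$ and $\Delta\ge4$, minimization in $x_i$ gives

$$x_i^+=\max\Big\{0,\ \frac{\beta_ih_i^+}{\alpha_i+\beta_i}+\epsilon_i\Big\},\tag{11}$$

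where $\epsilon_i=O(\delta)$ in all types and $\epsilon_i=o(\delta)$ in type (R).

**Lemma 3.** *In type (R), $x^+$ is $(a+1)$-ready, and each gate in layer $a$ takes the OR or NOR of the values of its inputs. In type (B), $x^+$ is quiet and its held gates are exactly the brakes. In type (Q), $x^+$ is quiet and has no held gate.*

*Proof.* Lemma 2 and (11) give the bounds required for tameness. By (9) and (10), all clock variables have $F^+\le o(1)$. They are therefore free at $x^+$, except possibly for $c_{a+1}$ in type (R). The assertions on types (B) and (Q) now follow from (11) and the values of $\hat h_i$.

Consider type (R). The only clock constraint that can be active is $c_{a+1}\ge0$. Let $\lambda$ be its multiplier. For $j\in\{a,a+1\}$, stationarity in $y_j$ reads

$$\Lambda\beta_{c_j}r_{c_j}^++A_{aj}\hat c_a=\lambda A_{a+1,j}+o(1).$$

Here the gate rows contribute $o(1)$ by Lemma 2. The sensor row contributes only if $j=p-1$, and then $a\ge p-2$ and $r_u^+=o(1)$.

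Taking $j=a$ gives $\lambda=\nu\hat c_a+o(1)>0$, so $c_{a+1}^+=0$. Taking $j=a+1$ gives

$$\Lambda\beta_{c_{a+1}}r_{c_{a+1}}^+=(1+\nu^2)\hat c_a+o(1).$$

By (3), $F_{c_{a+1}}^+$ is at least a positive constant times $\delta^2$. Thus $c_{a+1}$ is held.

The equality $c_{a+1}^+=0$ also yields $y_a^+=1+O(\delta^2)$. By (11), an input gate $j$ in layer $a-1$ has $x_j^+=o(1)$ if its value is 0, and $x_j^+\ge\frac12-o(1)$ if its value is 1. The same holds for the input $u$. Hence a gate in layer $a$ has $h_i^+\ge\delta/5$ if its Boolean output is 1, and $h_i^+\le-\delta/5$ otherwise. In the first case it is free. In the second, (11) gives $x_i^+=0$, so it is held.

When $a=p-2$, the brakes have $x_i^+=o(\delta)$ and $F_i^+=1+o(1)$, so they stay held. All remaining gates have $h_i^+=1+o(1)$ and are free. □

Readiness is an exact condition, so the errors in Lemma 2 do not accumulate along a run.

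*3.2. The Filter as a Memory.* Put $\varphi(z)=\sqrt{z^2+(1-z)^2}+1-2z$ and $\Gamma=-\varphi\varphi'$. On $[0,1]$, the function $\varphi$ is convex and decreases strictly to 0, so $\Gamma$ decreases strictly. We have

$$\Gamma(0)=6,\qquad 0.63<\Gamma(2/3)<0.64,\qquad\Gamma(0.85)<0.2,\qquad\Gamma(1)=0.$$

**Lemma 4.** *In all three types, for every clock variable $c_j$ and gate $i$,*

$$\begin{aligned}
f^+&=2\Lambda^2\sum_{\text{cells}}\big(R^{-2a}\tau^2+o(1)\big),\\
|\bar g_{c_j}^+|&=4\Lambda^2\big(\tau R^{-a}(A^{-1})_{aj}+o(1)\big),\\
|\bar g_i^+|&=\tau\omega_{ia}+\Gamma_i+o(1).
\end{aligned}\tag{12}$$

*Here $0\le\Gamma_i\le6$, and $\Gamma_i=\Gamma(x_i^+)+o(1)$ if $\hat h_i=1$. In type (R) with $a\in\{0,1\}$, we also have $|\bar g_u^+|=\omega_{ua}-\hat u+o(1)$.*

*Proof.* In types (R) and (B), $\Phi_{c_a}^+=2\Lambda(R^{-a}\tau+o(1))$ and $\beta_{c_a}^+=2+o(1)$. All other components of $\Phi^+$ are $O(1)$.

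By (11), a gate with $\hat h_i\le0$ has $\Phi_i^+=o(1)$. Any other gate has $(x_i^+,F_i^+)=\hat h_i(z,z-1)+o(1)$ for some $z\in[0,1]$. Its own row therefore contributes $-\hat h_i\Gamma(z)+o(1)$ to $g_i^+$. For $a\le1$, the sensor row contributes $\hat u+o(1)$ to $g_u^+$, and $\hat u\le U$.

The clock rows contribute $-\tau\omega_{ia}+o(1)$ to these components, and all other rows contribute $O(\delta)$. Now substitute in (2). All leading terms are nonpositive, so the projection leaves them unchanged. □

Let $z_j=1/(1+s_j)$, so that $z_0=0$, and set

$$\zeta=\min\Big\{0.1,\ \tfrac12\min_{0\le j<J}\big(\Gamma(z_j)-\Gamma(z_{j+1})\big)\Big\}>0.$$

By Lemma 4, $\gamma_g\|\bar g^+\|=O(\Lambda^2\sqrt{m/n})$. Choose $K$ so that this is at most $\zeta$ whenever $n\ge Km$. Say that $x^+$ *undercuts* $x'$ if $|\bar g_j(x^+)|\le|\bar g_j(x')|-\zeta$ for some $j$. Along a run of steps of our three types, a point that undercuts all previously accepted points is acceptable.

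We next define $x_0$. In every cell, take $y_3=1+\nu\delta^2/R$, $y_4=-\delta^2$, and all other $y_j=0$. Then $c_4=0$ and $F_{c_4}=R^{-4}+o(1)$. Take $u=0$. In layer 2, set the gate carrying the new bit equal to the corresponding bit of $\xi^1$, and set the gate of the stop chain to 0. Set the gates of layer 3 to $\max\{0,h_i\}$ and all other gates to 1. This point is 4-ready, and $f(x_0)$ has the form (12) with $a=3$ and $\tau=1$.

A point produced by a step of type (R) is said to be in *phase $a$*. A *round* of the algorithm runs through phases $0,\dots,p-1$. We regard $x_0$ as phase 3 of round 0.

**Lemma 5.** *Up to phase $p-3$ of round $t^*$, all steps are of type (R) and the algorithm does not stop. Each round $t\ge1$ starts with the state gates encoding $\xi^t$. It contains one rejected step if its word is a repetition, and none otherwise.*

*Proof.* We use induction along the run. The clock components in (12) exceed $\varepsilon$ for small $\delta$, so the stopping test fails. The same computation applies at $x_0$.

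A step into a phase $a\ge1$ has $f^+/f=R^{-2}+o(1)$, so $\rho_k>\eta_2$. By (7), the step into phase $p-3$ and the remaining steps of that round use $\Delta_{\max}$. The requirements on $u$ for $a\ge p-2$ therefore hold. Before round $t^*$ the brakes take the value 0, so the step into phase $p-2$ is of type (R). Each round $t\ge1$ thus starts with $\Delta=\Delta_{\max}$ and $u=U+o(1)$.

A trial step into phase 0 increases $f$, so the filter decides whether it is accepted. The first trial has $\hat u=0$. If it is rejected, the second has radius in $[\gamma_1\Delta_{\max},\gamma_2\Delta_{\max}]$, and hence $\hat u\ge2-o(1)$.

A state gate of value 0 has $(x_i,F_i)=(0,-1)+o(1)$ in phase 0, and consequently $x_i=2/3+o(1)$ in phase 1. For a state gate of value 1, equation (11) gives $F_i=-\sigma x_i+o(\delta)$ in phase $p-1$, with $\sigma\le1$ and $x_i\ge\delta/11$. Since $\mu=o(\delta)$, its slope there is at most $S(1)+o(1)$. By (10) and (11), it has $x_i>0.85$ in phases 0 and 1. Lemma 4 now yields Table 2.

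**Table 2:** Components of $|\bar g|$, up to $o(1)$.

| Variable | Phase 0 | Phase 1 | Phases $\ge2$ |
|---|---|---|---|
| Word gate of value 0 | $6.3$ | $[0.63,0.64]$ | not needed |
| Word gate of value 1 | $[0.3,0.5]$ | $[0,0.2]$ | not needed |
| Other gate | $[20,26]$ | $[10,16]$ | $[30,36]$ |
| Sensor | $U+1-\hat u$ | $U-\hat u$ | not needed |

Compare either trial point with a previously accepted point $x'$.

*Case 1.* The point $x'$ is in a phase $a\ge2$. Both trials undercut it at a brake.

*Case 2.* The point $x'$ is in phase 0. The two states differ, so some state gate had value 0 then and has value 1 now. Its component has dropped by more than 5, so both trials undercut $x'$.

*Case 3.* The point $x'$ is in phase 1 and has a different word. Some word gate had value 0 then and has value 1 now. Its component has dropped by at least $0.13-o(1)$, so both trials undercut $x'$.

*Case 4.* The point $x'$ is in phase 1 and has the same word. By admissibility, that round was the first occurrence of the word. Its first trial was accepted, so $|\bar g_u(x')|=U+o(1)$.

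The present first trial satisfies $|\bar g(x^+)|\ge|\bar g(x')|$. For the gates and the sensor, this follows from Table 2. For the clocks, it follows from (12), $R\ge4$, and the choice of $\nu$. By (6), the first trial is rejected. The second has $|\bar g_u^+|\le U-1+o(1)$ and undercuts $x'$.

Thus the first trial is accepted exactly when the word is new, and otherwise the second is accepted. The sensor takes the value prescribed for bit 1, and the new radius is at least $\gamma_1^2\Delta_{\max}\ge4$. By Lemma 3, the successive layers then evaluate the network rules and pass the stop bits to the brakes. □

*3.3. Termination.* The brakes allow us to control the end of the run as well.

**Theorem 1.** *Suppose that A1 and A2 hold. There are constants $K,C$ and a well-conditioned family, satisfying $d^TMd\ge\frac12\|d\|^2$, with the following property. Given an admissible network of size $m$ and $n\ge Km$, one can construct in time polynomial in $n$ an instance of dimension $n$ in this family such that*

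*(i) Algorithm 1 stops after at least $t^*$ and at most $C(t^*+\log m)$ iterations;*

*(ii) all iterates lie in $[0,C]^n$;*

*(iii) at some iteration, the filter has at least as many entries as there are distinct words in rounds $1,\dots,t^*$.*

*Proof.* The properties of the data follow from the construction and Lemma 1. By Table 2, an entry from phase 1 can be deleted during the rounds only by another point in phase 1 with the same word. This proves (iii).

In round $t^*$, all brakes take the value 1, so the step after phase $p-3$ is of type (B). The next is of type (Q); call its result $x^{(0)}$. By (12), both steps have $\rho_k>\eta_2$, and the radius remains $\Delta_{\max}$.

At $x^{(0)}$, each brake has $(x_i,F_i)=(0,-1)+o(1)$. By (10), all slopes are at most $s_1+o(1)$. Induction using (10) and (11) shows that the next $J$ trial points $x^{(j)}$ satisfy

$$|F_i|\le(s_j+o(1))x_i,$$

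with all $x_i$ bounded away from zero and with brakes equal to $z_j+o(1)$. The brake components of $|\bar g(x^{(j)})|$ are $\Gamma(z_j)+o(1)$, whereas before $x^{(0)}$ they were at least $10-o(1)$. Each $x^{(j)}$ thus undercuts all earlier accepted points and is accepted. The radius stays at least $\gamma_1^J\Delta_{\max}\ge4$, as the induction requires.

Let $\mathcal G$ be the convex set of quiet points with $\max\{|F_i|,\mu\}\le sx_i$ for all nonpadding variables. It contains $x^{(J)}$. On $\mathcal G$, we have $\alpha_i\le s^2$, $|\beta_i-1|\le s$, and $\sigma_i\le2s^2$. By Lemma 2 and (10), a step from $\mathcal G$ with $\Delta\ge4$ ends in $\mathcal G$.

Since $\|M^{-1}\|\le2$, the Jacobian of $\Phi$ on $\mathcal G$ has the form $-(I+E)M$ with $\|E\|\le2s$. With $w=M(x^+-x)$, integration along the step gives

$$r^+=-\Phi+(I+E)w,\qquad\|\Phi^++r^+\|\le4s\|w\|.\tag{13}$$

No constraint is active at $x^+$, so $r^+=0$. We use only the weaker bound

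$$\|r^+\|\le8s\|w\|.\tag{14}$$

It gives $\|\Phi\|\ge(1-10s)\|w\|$ and $\|\Phi^+\|\le12s\|w\|\le14s\|\Phi\|$. Hence $\rho_k\ge1-196s^2>\eta_2$, and the radius never decreases again.

Finally, $\|\Phi(x^{(J)})\|=O(\sqrt m)$ and $\|\bar g\|\le2(1+\|M\|)\|\Phi\|$. The number of remaining iterations is therefore at most a constant times $1+\log m$. With Lemma 5, this proves (i). All iterates are tame, which proves (ii). □

*3.4. Selection between Two Solutions.* One more variable records a bit of the computation in the output.

**Theorem 2.** *Suppose that A1 and A2 hold. Let an admissible network have an output bit that is 0 before round $t^*$. One can construct in polynomial time an instance from a fixed well-conditioned family that has exactly two solutions. Their last coordinates are $0$ and $v^*>0$, and each is obtained by solving a known linear system. The last coordinate returned by Algorithm 1 exceeds $v^*/2$ if and only if the output bit is 1 in round $t^*$.*

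*Proof.* Add to cell 1 a chain that copies the output bit through layers $0,\dots,p-4$. Initialize it like the stop chain, and let $j$ be its last gate. Add a last variable $v$, starting at 0, with the weights $\omega$ of a brake and with

$$F_v=h_v-v,\qquad h_v=1-y_{p-3}-\delta(x_j-1/4).$$

The estimate of Lemma 1 holds after the last row of $M$ is negated. It also holds for the matrix $\hat M$ obtained by replacing that row with $e_v^T$. Thus $\|M^{-1}\|,\|\hat M^{-1}\|\le2$.

For fixed $v\ge0$, the other variables solve a strongly monotone LCP. Its unique solution is Lipschitz in $v$ with constant $O(\delta^2)$, so $F_v$ decreases strictly along it. For $v\le2$, the proof of Lemma 1 shows that this solution satisfies $F_i=0$ for $i\ne v$, and that $h_v=1+o(1)$. There are therefore exactly two solutions, with $v=0$ and $v=v^*=1+o(1)$.

We extend the three step types by requiring $v\le3$ and $v$ held. In types (B) and (Q), we also allow $v$ to be free with $\sigma_v\le0.6$. In the comparison point of Lemma 2, take $v'=0$ if $v$ is held and $v'=1/(1-\sigma_v)$ if it is free. That proof then gives $r_v^+=o(1)$, so the new row affects the other variables no more than a gate row does.

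Outside its own row, $v$ occurs only in clock rows. There its coefficients are $O(\delta^2)$, and $\beta_ir_i^+=o(1)$. Consequently

$$v^+=\max\Big\{0,\ \frac{\beta_vh_v^+}{\beta_v-\alpha_v}+o(\delta^2)\Big\}.\tag{15}$$

If $v$ is held and $h_v^+\ge\delta/5$, then $v^+=o(\delta^2)$ and $v$ stays held. This covers all steps before the step into phase $p-3$ of round $t^*$. In these steps $|\bar g_v^+|=\omega_{va}+o(1)$, so $v$ fits the row "Other gate" of Table 2, and Lemma 5 remains valid.

*Case 1: the output bit is 1.* The step into phase $p-3$ has $h_v^+\le-\delta/5$ and $h_v^+=O(\delta)$. By (15), $v^+=o(\delta^2)$, so $v$ becomes free with slope $1/2+o(1)$. In each later step, $v^+=1/(1-\sigma_v)+o(1)$, and (10) holds for $v$. The proof of Theorem 1 applies unchanged, and the returned point has $v\ge1-o(1)$.

*Case 2: the output bit is 0.* Now $v$ stays held, with $v=o(1)$. In the definition of $\mathcal G$, replace the condition on $v$ by the convex condition that $v$ be held. The Jacobian then has the form $-(I+E)\hat M$ with $\|E\|\le2s$, and (13) holds with $w=\hat M(x^+-x)$. It remains to check (14).

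If $v^+>0$, then $r^+=0$. If $v^+=0$, the optimality conditions and $\hat M^Te_v=e_v$ give $(I+E)^Tr^+=\lambda e_v$ with $\lambda\ge0$. Hence

$$(1-2s)\|r^+\|^2\le\lambda r_v^+,\qquad\lambda\le(1+2s)\|r^+\|,$$

so $\|r^+\|\le2r_v^+$. Since $\Phi_v^+>0$ when $v^+=0$, equation (13) gives $r_v^+\le4s\|w\|$. Thus (14) holds, and the algorithm stops with $v=o(1)$. □

## 4. Hard Examples

From now on $\delta$ is fixed, and asymptotic notation refers to the problem size.

Stop bits can be produced from a single *flag* bit. Suppose that there are $m$ bits and that the flag first equals 1 in round $t_0$. Attach to it a full binary tree of depth $H=\lceil\log_2m\rceil$, whose new bits start at 0 and copy their parents. All leaves first equal 1 in round $t^*=t_0+H$. There are at most $3\cdot2^H$ bits in total, so the leaves can serve as stop bits, each for at most three bits.

**Example 1** (counter). Take bits $b_0,\dots,b_{L-1}$ and carries $k_0,\dots,k_L$, with $k_0$ constantly 1 and all others initially 0. Update them by

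$$b_i'=b_i\oplus k_i,\qquad k_{i+1}'=b_i\wedge k_i.$$

The flag is $k_L$, the word is the whole state, and the memory bit is unused. The number $\sum2^ib_i+\sum2^ik_i$ starts at 1 and increases by 1 per round while $k_L=0$. Hence $t_0$ exists, $t_0\ge2^L$, and the first $t_0$ states are distinct. The next $H$ states are distinguished by the deepest nonzero level of the tree. The network is admissible and has size $O(L)$, so Theorem 1 gives the following result.

**Theorem 3.** *Suppose that A1 and A2 hold. There is a well-conditioned family of strongly monotone instances, one for each large $n$, on which Algorithm 1 takes $2^{\Omega(n)}$ iterations and holds $2^{\Omega(n)}$ filter entries simultaneously.*

The entries in this example have a short description, so it does not exclude compression of the filter. The next example makes the run depend on what is stored.

**Example 2** (queue). Let $\mathcal L$ be a language in EXPTIME, and let $Z$ be an input. A finite automaton with a queue of bits can simulate a Turing machine by keeping the tape in the queue and rotating it once per machine step. We can therefore construct in polynomial time an automaton that starts with an empty queue and decides whether $Z\in\mathcal L$ within $2^L$ steps, where $L\ge|Z|$ is polynomially bounded. Each step appends a bit or removes the oldest bit of a nonempty queue. After deciding, the automaton appends zeros forever.

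A *configuration* records the control state, the numbers $i$ and $j$ of appends and removals so far, a constant tag, a flag, a bit indicating acceptance, and a word. The counters have $5L$ bits each. The word is

$$(\text{tag},i,b)\ \text{ if the next step appends }b,\qquad(\text{tag},j,1)\ \text{ if it removes a bit}.$$

At a removal, the word is a repetition exactly when the removed bit is 1. The contents of the queue therefore need not be part of the configuration. No word occurs three times, and $i+j$ increases at each step.

The next configuration is computed from the present one and the repetition bit by a circuit of polynomial size. By inserting copies, make this circuit layered, with fan-in and fan-out at most 2, and let its depth be $D-1$. The tag is merely copied and does not affect $D$.

Form a ring of $D$ levels, with one network bit for each node. Level 0 holds a configuration, and its word field is $W$. Level 1 holds a copy of level 0 together with bit 1. The circuit leads from level 1 back to level 0.

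This ring runs $D$ interleaved copies of the automaton, which occupy level 0 in turn. Give them the tags $1,\dots,D$, so that they share no word. To initialize the intermediate levels, use the circuit values for a dummy configuration whose successor is the initial one. The pair $(\text{tag},i+j)$ at level 0 never repeats before the counters overflow. Thus, with the tree attached, the network is admissible for both choices of flag made below.

**Theorem 4.** *Suppose that A1 and A2 hold. Each of the following problems is EXPTIME-hard under polynomial-time reductions, on a fixed well-conditioned family.*

*(i) Given a strongly monotone instance and an integer $T$ in binary, decide whether Algorithm 1 stops within $T$ iterations. This remains hard under the promise that it otherwise needs at least $T^2$ iterations.*

*(ii) Given an instance with exactly two solutions, whose last coordinates are $0$ and $v^*>0$, decide whether the last coordinate returned by Algorithm 1 exceeds $v^*/2$.*

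*On the instances produced by the reductions, the answers do not depend on $\gamma_g$ or on the choices in Step 4.*

*Proof.* For (i), use Example 2 and raise the flag when the automaton has accepted or $i+j\ge2^{4L}$. If $Z\in\mathcal L$, then $t^*\le D(2^L+1)+H$. Otherwise $t^*\ge2^{4L}$. The numbers $D$, $H$, and $m$ are polynomial in $L$. After enlarging $L$ if necessary, Theorem 1 proves the claim with $T=2^{2L}$.

For (ii), raise the flag when the automaton has decided. Delay the acceptance bit of level 0 through a chain of $H$ copies, initially 0, and use the last copy as the output bit. It is 0 before round $t^*$, and it is 1 in round $t^*$ exactly when $Z\in\mathcal L$. Apply Theorem 2. □

By the time hierarchy theorem [13], neither problem has a polynomial-time algorithm. Unless PSPACE = EXPTIME, no implementation with polynomial storage can reproduce the iteration count or the selected solution, however it represents the filter and however long it runs.

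We finish with two upper bounds. The first shows that the filter causes the long runs. The second shows that the exponent in Theorem 3 is optimal up to a factor $O(\log n)$ when $1/\gamma_g$ is polynomially bounded and the iterates stay in a fixed cube.

**Theorem 5.** *Suppose that A1 and A2 hold, and fix a well-conditioned family. If Step 3 accepts only when $\rho_k\ge\eta_1$, the algorithm stops after $O(n^2)$ iterations. With the filter, a run contained in $[0,C]^n$, for a fixed $C$, has at most $(C'\sqrt n/\gamma_g)^n$ iterations for a constant $C'$.*

*Proof.* We follow the standard trust-region argument [14]. The smoothed Fischer–Burmeister function has absolute value at most $3\ell_i$, bounded gradient, and Hessian norm at most $1/\ell_i$. Hence the Hessians of $f$ and $Q$ are bounded by a constant $\kappa\ge1$, and the model error is at most $\kappa n\Delta^2$.

Since $g^T\bar g\ge\|\bar g\|^2$, a step along $-\bar g$ shows that the model decrease is at least

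$$\tfrac12\|\bar g\|\min\{\|\bar g\|/\kappa,\ \Delta\}.$$

Before termination, $\|\bar g\|\ge\varepsilon/2$. Thus $\rho_k\ge\eta_2$ whenever $\Delta_k$ is below a constant times $1/n$, and so $\Delta_k=\Omega(1/n)$. Each iteration with $\rho_k\ge\eta_1$ then reduces $f$ by $\Omega(1/n)$. If there are $N$ such iterations, the radius bound allows only $O(N+\log n)$ others. Since $f(x_0)=O(n)$, the first claim follows.

On $[0,C]^n$, we have $f=O(n)$ and $\|\bar g\|=O(\sqrt n)$. There are therefore $O(n^2)$ iterations between consecutive acceptances with $\rho_k<\eta_1$. By (5) and (6), the vectors $|\bar g|$ at these acceptances lie in different half-open cubes of a grid with side $\gamma_g\varepsilon/2$. Counting the cubes proves the second claim. □

## 5. Conclusions

Under A1 and A2, the convergence analysis of [5] cannot be strengthened to a polynomial iteration bound, even for sparse, strongly monotone LCPs with bounded condition number and bounded iterates. The filter, the projected gradient, and the radius update together simulate arbitrary exponential-time computations. Unless PSPACE = EXPTIME, any version with polynomial storage must therefore behave differently on some inputs.

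These are worst-case results for specially chosen starting points. The bound on the condition number is large and the threshold $\bar\mu$ is small. We have not estimated either, and we do not claim that $\bar\mu$ covers the value used in the experiments of [5]. We also do not claim membership in EXPTIME, which would require a bound on the bit complexity of the exact iterates.
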